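# Bayesian model comparison beyond local scores: impossibility and universal consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prequential Hyvärinen score was proposed as a substitute for the Bayes factor that tolerates vague and improper priors. The Bayes factor is consistent without any regularity conditions, and we ask whether a substitute can retain this property. For local scoring rules the answer is negative. In a one-parameter test for periodicity with a power-law prior, the Hyvärinen score prefers the false model infinitely often, by exponentially large margins. Among continuous local rules of any order, only the logarithmic score is always consistent. We then show that the answer is positive once locality is given up. Scoring each observation conditionally on a copy blurred by Student noise gives a strictly proper rule that tolerates improper priors and has the Hyvärinen score as its small-noise limit. For arbitrary models with bounded predictive moments, its cumulative score difference stays between two multiples of the log-Bayes factor, up to additive constants, at all sample sizes simultaneously. It is therefore consistent exactly when the Bayes factor is, and at the same rate. The models may be nested, non-identifiable, nonparametric, dependent, discrete or non-smooth. The order of the required moments is sharp.

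## 1 Introduction

### 1.1 Bayesian model comparison with vague priors

Suppose that two Bayesian models $M_1$ and $M_2$ give mutually singular marginal laws to an infinite data sequence. Then the Bayes factor of $M_1$ against $M_2$ tends to infinity almost surely, under prior-almost every parameter of $M_1$ (Doob, 1949; Dawid, 1992). No smoothness, identifiability or stationarity is needed. The weakness of the Bayes factor is that it depends arbitrarily on how vague the priors are.

Dawid and Musio (2015a) proposed to remove this weakness by assessing one-step predictions with a proper scoring rule that ignores normalizing constants. Their main example is the score of Hyvärinen (2005),
$$\mathcal H(y,q)=2\Delta\log q(y)+\|\nabla\log q(y)\|^2 ,$$
one of the local rules studied by Parry, Dawid and Lauritzen (2012) and Ehm and Gneiting (2012). They outlined a general consistency argument, subject to the control of a martingale term, and worked out the case of Normal linear models. Shao, Jacob, Ding and Tarokh (2019) made the criterion computable for state-space models. They proved consistency for non-nested models under posterior concentration and strong regularity conditions, and suggested that weaker conditions should suffice. Jewson and Rossell (2022) treated regular nested models with a different, non-prequential criterion.

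Several questions were also left open in the rejoinder of Dawid and Musio (2015b). Can a score difference be calibrated as a "pseudo-Bayes factor", as Katzfuss and Bhattacharya (2015) asked? Can countably many models be compared? What can be done with non-differentiable densities?

This paper asks whether a proper scoring rule can be robust to vague priors and also as generally consistent as the Bayes factor. Section 2 shows that the Hyvärinen score is not (Theorem 1), and that no continuous local rule is (Theorem 2). Section 3 contains the main result (Theorem 3): a non-local deformation of the Hyvärinen score achieves both goals. It also answers the three questions above.

Conditioning on a noisy copy of the data is not a new idea. It appears as an estimation objective in Lyu (2011), in Bengio, Yao, Alain and Vincent (2013), and in Gao, Song, Poole, Wu and Kingma (2021), who call it recovery likelihood. Its link with score matching is known in that literature. Sprunck, Pereyra and Liaudat (2025) use noise-based data splitting to compare imaging models. Our contribution is the pathwise comparison with the Bayes factor, which requires heavy-tailed noise.

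Limitations are discussed in Section 4. All proofs are given in the supplementary Sections S1 and S2.

### 1.2 Terminology and notation

Observations $Y_1,Y_2,\dots$ take values in $\mathbb Y\subseteq\mathbb R^d$, and densities are taken with respect to a $\sigma$-finite measure $\mu$. We write $p_t$ and $q_t$ for the predictive densities of $Y_t$ given $Y_{1:t-1}$ under $M_1$ and $M_2$. They are assumed positive.

For a scoring rule $S$, the *$S$-factor* of $M_1$ against $M_2$ is
$$\sum_{t=1}^T\{S(Y_t,q_t)-S(Y_t,p_t)\},$$
and positive values favor $M_1$. The rule $-\log q(y)$ gives the log-Bayes factor $\mathrm{LBF}_T$, and $\mathcal H$ gives the H-factor $\mathrm{HF}_T$. A rule is *homogeneous* if $S(y,cq)=S(y,q)$ for all $c>0$.

If the prior of $M_1$ is improper and its posterior is proper after $\tau$ observations, then probabilistic statements are conditional on $Y_{1:\tau}$ and sums start at $\tau+1$. The letter $C$ denotes a finite constant that may change from line to line.

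## 2 Local scores

### 2.1 Inconsistency of the H-factor under a heavy-tailed prior

Let the observations be angles, and let $\mu$ be the uniform distribution on the circle $\mathbb R/2\pi\mathbb Z$. Fix $a\in(0,1)$ and $\beta>3$. We test uniformity against a periodic signal of unknown frequency:
$$M_1:\ Y_t\overset{\text{i.i.d.}}{\sim}\mu;\qquad M_2:\ Y_t\mid\omega\overset{\text{i.i.d.}}{\sim}(1+a\cos\omega y)\,\mu(dy),\quad \pi(\omega)\propto\omega^{-\beta},\ \omega=1,2,\dots$$
Define
$$F(b)=b\log\int(1+a\cos y)^{1/b}\mu(dy).$$
This is the logarithm of an $L^{1/b}$ norm, so it is strictly decreasing in $b$, with $F(1)=0$. Let $\kappa=F(\beta-2)-F(\beta)>0$.

**Theorem 1.** *Under $M_1$, we have $T^{-1}\mathrm{LBF}_T\to-F(\beta)>0$ almost surely. However, there exists $c>0$ such that*
$$\liminf_{T\to\infty}\mathbb P\big(\mathrm{HF}_T\le-2c\,e^{\kappa T}\big)>0,$$
*and, almost surely, $\mathrm{HF}_T\le-c\,e^{\kappa T}$ for infinitely many $T$.*

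The densities of $M_2$ are analytic, bounded above and below, and all at the same positive Kullback–Leibler divergence from the truth. The prior can have any prescribed number of finite moments. The comparison is easy for the Bayes factor, yet the H-factor is not even consistent in probability.

Informally, the posterior moves to exponentially large frequencies that happen to fit the past. The fluctuations of the second derivative in $\mathcal H$ then overwhelm its mean. This does not contradict Shao et al. (2019), who assume that the posterior concentrates. Koehler, Heckett and Risteski (2023) found that rapid oscillations also reduce the efficiency of score matching as an estimator.

### 2.2 Inconsistency of all local scores but one

Now let $\mu$ be Lebesgue measure on $\mathbb R^d$. A *local rule* of order $n\ge0$ has the form
$$S(y,q)=s\big(y,q(y),Dq(y)\big),$$
where $Dq\in\mathbb R^N$ lists the partial derivatives of orders $1$ to $n$, and $s$ is continuous on $\mathbb R^d\times(0,\infty)\times\mathbb R^N$. Propriety is not assumed.

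Let $\mathcal P$ be the set of positive $C^\infty$ probability densities that equal the standard Normal density outside a compact set. In a *separated problem*, $M_1$ states that the data are i.i.d. from one density $p\in\mathcal P$. Model $M_2$ states that they are i.i.d. from one of countably many $f_j\in\mathcal P$, with prior probabilities $\pi_j$. We require that:

- every $f_j$ equals $p$ outside a common cube;
- $\sum_j\pi_j\|f_j\|_{C^r}^l<\infty$ for all $r,l\ge1$;
- $\inf_j\int_Af_j>\int_Ap$ for some set $A$.

By the last condition, the total variation distance between $q_t$ and $p$ is at least some $\varepsilon>0$. Hence $\mathbb E\exp(-\mathrm{LBF}_T/2)\le(1-\varepsilon^2/2)^T$ under $M_1$, and $\mathrm{LBF}_T$ grows at least linearly, almost surely.

**Theorem 2.** *Let $S$ be a local rule that is not of the form $-\alpha\log q(y)+b(y)$ with $\alpha\ge0$. Then there is a separated problem in which, under $M_1$, the $S$-factor divided by $T$ converges almost surely to a strictly negative limit.*

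In particular, every homogeneous local rule that depends on $q$ at all selects the false model for all large $T$ in some separated problem. For proper differentiable rules of order zero, the uniqueness of the logarithmic score is due to Bernardo (1979). Requiring consistency in place of propriety extends this uniqueness to all orders.

## 3 R-score for general models

### 3.1 Definition and computation of the R-score

From now on $\mu$ is arbitrary, so the data may be continuous, discrete or mixed. Fix $\sigma,\nu>0$. Let $k$ be the Student probability density on $\mathbb R^d$ given below, and let $w$ be the associated weight:
$$k(x)\propto(1+\|x\|^2/\sigma^2)^{-(d+\nu)/2},\qquad w(x)=(1+\|x\|/\sigma)^{d+\nu}.$$
The function $x\mapsto(1+\|x\|^2)^{1/2}$ is 1-Lipschitz and at least 1, so that
$$k(z)/w(y)\le k(z-y)\le w(y)\,k(z)\qquad\text{for all }y,z.\tag{1}$$

Write $Kq(z)=\int k(z-y)q(y)\mu(dy)$. We call a positive function $q$ *admissible* if $Kq(0)<\infty$. All positive probability densities are admissible, as are constants when $\mu$ is Lebesgue measure. By (1) and the symmetry of $k$,
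$$|\log Kq(z)-\log Kq(z')|\le\log w(z-z').\tag{2}$$
The *recovery score*, or *R-score*,
$$\mathcal R(y,q)=-\log q(y)+\int k(z-y)\log Kq(z)\,dz\tag{3}$$
is therefore finite for admissible $q$. Up to a constant, it is the average logarithmic score of the conditional density $q(y)k(z-y)/Kq(z)$ of the observation given a noisy copy $z$. We denote its factor by $\mathrm{RF}_T$.

**Proposition 1.**

*(a) The R-score is homogeneous and strictly proper: for a probability density $p$ and an admissible $q$, we have $\mathbb E_p[\mathcal R(Y,q)-\mathcal R(Y,p)]\ge0$, with equality only if $q\propto p$ almost everywhere.*

*(b) Suppose that $q_n/c_n\to q>0$ pointwise for some constants $c_n$, and that the functions $q_n/c_n$ are dominated by an admissible function. Then $\mathcal R(y,q_n)\to\mathcal R(y,q)$.*

*(c) If $\mu$ is Lebesgue measure on $\mathbb R^d$, $\nu>2$, and $q$ is positive, bounded and $C^2$, then $2(\nu-2)\sigma^{-2}\mathcal R(y,q)\to\mathcal H(y,q)$ as $\sigma\to0$.*

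Part (b) gives robustness to vagueness in the sense of Shao et al. (2019). If rescaled priors increase to an improper prior with admissible predictives, then the cumulative score converges to a finite limit.

No derivatives are needed to compute (3). For a proper predictive, $q_t(y_t)$ is the incremental evidence, which sequential Monte Carlo methods already estimate. The remaining quantity is $Kq_t(z)=\mathbb E\,k(z-\tilde Y)$, where $\tilde Y$ is a simulated one-step forecast.

### 3.2 Consistency of the R-score

For probability densities $p$ and $q$, define their *spread* by
$$m(p,q)=\min_{x\in\mathbb R^d}\ \max\Big\{\int w(y-x)\,p\,d\mu,\ \int w(y-x)\,q\,d\mu\Big\},\qquad m(p)=m(p,p).$$
When finite, the function being minimized is continuous and coercive, so the minimum exists. We set $m(p,q)=\infty$ if $q$ is not a probability density.

The spread only involves moments of order $d+\nu$. For univariate data and Cauchy noise, these are second moments. If both moments about some center are at most $v^{d+\nu}$, then $m(p,q)\le(1+v/\sigma)^{d+\nu}$ by Minkowski's inequality.

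We also use a discrepancy that ignores normalizing constants,
$$\rho(p,q)=\inf_{b\in\mathbb R}\int\min\big\{1,(\log(q/p)-b)^2\big\}\,p\,d\mu ,$$
and the constant
$$c(m)=\frac1{1+16m^3(m^4-1)} .$$

**Theorem 3.** *Let $\mathbb P$ be any law of $(Y_t)_{t\ge1}$ with positive conditional densities $p_t$. Let the $q_t$ be any admissible predictives, and let $\delta\in(0,1)$.*

*(a) The process $\exp(-\mathrm{RF}_T)$ is a supermartingale. Hence $\mathrm{RF}_T$ converges almost surely in $(-\infty,+\infty]$, and $\mathbb P(\inf_T\mathrm{RF}_T\le\log\delta)\le\delta$.*

*(b) If $m(p_t,q_t)\le m<\infty$ for all $t$, then with probability at least $1-2\delta$, simultaneously for all $T$,*
$$c(m)\,\mathrm{LBF}_T-2\log(1/\delta)\ \le\ \mathrm{RF}_T\ \le\ \mathrm{LBF}_T+\log(1/\delta).\tag{4}$$
*More generally, almost surely on the event $\{\limsup_t m(p_t,q_t)<m\}$, we have $c(m)\mathrm{LBF}_T-O(1)\le\mathrm{RF}_T\le\mathrm{LBF}_T+O(1)$.*

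*(c) With no further condition on the $q_t$, which may be improper for all $t$, with probability at least $1-\delta$, simultaneously for all $T$,*
$$\mathrm{RF}_T\ \ge\ \frac1{28}\sum_{t=1}^T\frac{\rho(p_t,q_t)}{m(p_t)^2}-2\log(1/\delta).\tag{5}$$

Part (a) gives the R-factor the same bound on misleading evidence as the log-Bayes factor, however vague the competitor. Part (b) transfers any rate of growth of the log-Bayes factor to the R-factor, whether linear, logarithmic or slower. Taking $\mathbb P$ to be the marginal law of a Bayesian model yields the following.

**Corollary 1.** *Let $M_1$ be a Bayesian model $\{\mathbb P_\theta\}$, and let its competitors have admissible predictives. For prior-almost every $\theta$, the following hold $\mathbb P_\theta$-almost surely.*

*(a) If $\limsup_t m(p_t,q_t)<\infty$, then $\mathrm{RF}_T\to+\infty$ if and only if $\mathrm{LBF}_T\to+\infty$.*

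*(b) If $\limsup_t m(p_t)<\infty$, then either $\mathrm{RF}_T\to+\infty$, or there are numbers $c_t>0$, depending only on $Y_{1:t-1}$, such that $\prod_t c_tq_t(Y_t)/p_t(Y_t)$ converges in $(0,\infty)$. The hypothesis is automatic if $M_1$ is an i.i.d. model whose initial predictive has a finite moment of order $d+\nu$.*

*(c) Consider countably many models $M_1,M_2,\dots$, with weights $v_j>0$ summing to 1 and cumulative R-scores $\mathcal R_T(M_j)$. Give $M_j$ a probability proportional to $v_j\exp\{-\mathcal R_T(M_j)\}$. If the R-factor of $M_1$ against each other model tends to $+\infty$, then the probability of $M_1$ tends to 1.*

The hypothesis of (a) holds in each of the following cases:

- any two models on a bounded observation space, including those of Theorem 1;
- i.i.d. models, parametric or not, whose densities have uniformly bounded moments of order $d+\nu$, including those of Theorem 2;
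- state-space models whose measurement distributions have uniformly bounded moments of that order, whatever the latent dynamics.

In these cases the R-factor is consistent as soon as the marginal laws are mutually singular. For instance, this covers any two models made of stationary ergodic laws whose priors, viewed as measures on laws, are mutually singular. Nested models, overfitted mixtures and stationary hidden Markov models with redundant states thus need no separate analysis.

Part (b) covers competitors of unbounded spread. The R-factor can then fail to diverge only if the Bayes factor itself can be made to converge by changing normalizing constants.

Theorem 3 also gives a statement at every parameter. Let $\mathbb P_\star$ be a fixed data-generating law, and let $L_T(M)$ be the log-Bayes factor of $\mathbb P_\star$ against $M$. Suppose that the spread between the true conditional density and each model's predictive has limit superior less than $m$. Applying Theorem 3(b) twice, we get, $\mathbb P_\star$-almost surely,
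$$\mathrm{RF}_T\ \ge\ c(m)L_T(M_2)-L_T(M_1)-O(1).$$
This gives consistency whenever $L_T(M_2)\to\infty$ and $L_T(M_1)=o(L_T(M_2))$, as is typical of non-nested problems. If instead $L_T(M_j)\sim\lambda_j\log T$ with $\lambda_1<\lambda_2$, as is typical of nested problems, it gives consistency once $c(m)>\lambda_1/\lambda_2$. With bounded moments, this holds for all sufficiently large $\sigma$.

### 3.3 Necessity of the moment condition

Some condition is unavoidable for any rule with the robustness property of Proposition 1(b). Let the data be i.i.d. from the standard Normal density $p$. Let $q_t$ be an equal mixture of $p$ and a Normal density whose variance grows fast enough with $t$. Then $2q_t\to p$, and the score differences can be made almost surely summable, while $\mathrm{LBF}_T\sim T\log2$. For the R-score, the order $d+\nu$ cannot be lowered.

**Proposition 2.** *Let the data be i.i.d. standard Normal, and let $0<\alpha<d+\nu$. There are probability densities $q_t$ with $\sup_t\int\|y\|^\alpha q_t(y)\,dy<\infty$ such that, almost surely, $\mathrm{LBF}_T=\log T+O(1)$ while $\mathrm{RF}_T$ converges to a finite limit.*

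The same example defeats Gaussian noise for every $\alpha$. This agrees with Polyanskiy and Wu (2016), who showed that moment constraints do not make Gaussian noise contract the Kullback–Leibler divergence. By contrast, Lemma 3(d) below and Jensen's inequality give $\mathrm{KL}(Kp,Kq)\le(1-c(m))\,\mathrm{KL}(p,q)$ for Student noise, whenever $m(p,q)\le m$.

## 4 Discussion

Propriety, robustness to vague priors and the general consistency of the Bayes factor are compatible under a moment condition, but no continuous local rule combines them. When vagueness is known to matter only for the first few observations, partial Bayes factors (e.g. O'Hagan, 1995) are another option. The R-score needs no training sample for the competitor, and parts (a) and (c) of Theorem 3 remain valid when vagueness recurs indefinitely.

Like the H-factor, the R-factor depends on the order of the observations and on the coordinates in which they are expressed. It also requires a choice of $\sigma$. Larger values bring it closer to the log-Bayes factor, and so allow a larger, though finite, penalty for vagueness. We have not optimized the constants or analyzed the Monte Carlo error. For high-dimensional unnormalized likelihoods, the integral $Kq$ may be much harder to evaluate than the derivatives in $\mathcal H$.

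---

# Supplement

## S1 Proofs of the main results

Each theorem rests on one intermediary lemma. The lemmas are stated where they are needed and proved in Section S2.

### S1.1 Proof of Theorem 1

Let
$$L_t(\omega)=\prod_{s\le t}(1+a\cos\omega Y_s),\qquad \Phi_t(b)=\sum_{\omega\ge1}\omega^{-b}L_t(\omega).$$
The next lemma shows that this sum is comparable to its largest term, as in the frozen phase of the random energy model (Derrida, 1981).

**Lemma 1.** *For each $b>1$ there is $C$ such that, under $M_1$, for all $t\ge1$ and $u\ge1$,*
$$\mathbb P\big(\Phi_t(b)>ue^{tF(b)}\big)\le Cu^{-1/b},\qquad \mathbb P\Big(\max_\omega\omega^{-b}L_t(\omega)<u^{-1}e^{tF(b)}\Big)\le C\big(u^{-1/b}+e^{-t/C}\big).$$

Write $\Phi_t=\Phi_t(\beta)$ and $N_t=\Phi_t(\beta-2)$. We have $\mathrm{LBF}_T=\log(\Phi_0/\Phi_T)$. The first claim follows from Lemma 1 with $u=e^{\varepsilon t}$ and the Borel–Cantelli lemma.

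Since $\beta>3$, the predictive density can be differentiated twice term by term. This gives
$$q_t(Y_t)=\Phi_t/\Phi_{t-1},\qquad q_t''(Y_t)=-(N_t-N_{t-1})/\Phi_{t-1}.$$
We have $\mathcal H(y,q)=2q''/q-(q'/q)^2$, and the uniform density has score 0. Therefore
$$\mathrm{HF}_T\le-2I_T,\qquad I_T=\sum_{t=1}^T\frac{N_t-N_{t-1}}{\Phi_t}.\tag{s1}$$
Note that $N_t/N_{t-1}$ and $\Phi_t/\Phi_{t-1}$ always lie in $[1-a,1+a]$.

*Step 1: the state at a typical time.* Let $\omega_t$ be the smallest maximizer of $\omega^{2-\beta}L_t(\omega)$. We claim that there are $\varepsilon,B>0$ such that, for all large $t$, the following event $E_t$ has probability at least $1/2$:
$$\frac{N_t}{\Phi_t}\ge\varepsilon e^{\kappa t},\qquad \omega_t^{2-\beta}L_t(\omega_t)\ge\varepsilon N_t,\qquad |I_t|\le B\frac{N_t}{\Phi_t},\qquad \omega_t^{-\beta}L_t(\omega_t)\le\frac{\Phi_t}t .$$

By Lemma 1, the first two inequalities hold with probability close to 1 when $\varepsilon$ is small and $t$ is large.

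For the third, note that $|I_t|\le C\sum_{s\le t}N_s/\Phi_s$. Fix $s_0$ and apply Lemma 1 at each time $s\in[s_0,t]$, with $ue^{\kappa(t-s)/4}$ in place of $u$. Outside an event of probability at most $C(u^{-1/\beta}+e^{-s_0/C})$, we get
$$N_s/\Phi_s\le u^2e^{\kappa t}e^{-\kappa(t-s)/2}\qquad\text{for all }s\in[s_0,t].$$
The terms with $s<s_0$ are bounded deterministically. Thus $I_t=O_{\mathbb P}(e^{\kappa t})$, and the third inequality holds with probability close to 1 for large $B$.

For the fourth, observe that
$$\frac{\omega_t^{2-\beta}L_t(\omega_t)}{N_t}\cdot\frac{\omega_t^{-\beta}L_t(\omega_t)}{\Phi_t}\le\frac{\Phi_t(\beta-1)^2}{N_t\Phi_t}=O_{\mathbb P}\Big(e^{t\{2F(\beta-1)-F(\beta-2)-F(\beta)\}}\Big).$$
We have $F(b)=b\Lambda(1/b)$, where $\Lambda$ is the cumulant generating function of $\log(1+a\cos Y_1)$. Hence $F''(b)=b^{-3}\Lambda''(1/b)>0$, and the exponent is negative. Together with the second inequality, this proves the claim.

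*Step 2: a bounded number of further observations.* Fix $n$ such that $\varepsilon(1+a^2/2)^n\ge B+3$. Condition on $Y_{1:t}$ and suppose that $E_t$ holds. Let $\tilde{\mathbb P}$ be the law under which $Y_{t+1},\dots,Y_{t+n}$ are i.i.d. with density $1+a\cos\omega_ty$. Its density with respect to $\mathbb P$ is at most $2^n$.

The process $D_s=I_s\Phi_s$ satisfies
$$D_s=D_{s-1}\Phi_s/\Phi_{s-1}+N_s-N_{s-1}.$$
Since $|D_t|\le BN_t$, there is a deterministic $C_n$ with $|D_s|\le C_nN_t$ for $t\le s\le t+n$. For $t<s\le t+n$, orthogonality of the cosines and the fourth inequality of $E_t$ give
$$\tilde{\mathbb E}\Big[\frac{\Phi_s}{\Phi_{s-1}}\,\Big|\,Y_{1:s-1}\Big]=1+\frac{a^2}2\,\frac{\omega_t^{-\beta}L_{s-1}(\omega_t)}{\Phi_{s-1}}=1+O(1/t),$$
with a deterministic implied constant. Keeping only the term $\omega_t$ in $N_{t+n}$ gives
$$\tilde{\mathbb E}N_{t+n}\ge\varepsilon(1+a^2/2)^nN_t\ge(B+3)N_t.$$
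Summing the recursion, we obtain, for large $t$,
$$\tilde{\mathbb E}D_{t+n}\ \ge\ D_t+\tilde{\mathbb E}N_{t+n}-N_t-O(1/t)N_t\ \ge\ N_t .$$

It follows that $\tilde{\mathbb P}(D_{t+n}\ge N_t/2)\ge1/(2C_n)$. Under $\mathbb P$, this event thus has conditional probability at least $2^{-n-1}/C_n$. On it,
$$I_{t+n}\ge2^{-n-1}N_t/\Phi_t\ge2^{-n-1}\varepsilon e^{\kappa t}.$$
With (s1) and $T=t+n$, this proves the second claim.

*Step 3: the almost sure statement.* By Step 2, the variable $\limsup_T(-e^{-\kappa T}\mathrm{HF}_T)$ is at least $2c$ with positive probability. A permutation of finitely many observations changes only finitely many terms of $\mathrm{HF}_T$, so it leaves this variable unchanged. By the Hewitt–Savage zero-one law, the variable is at least $2c$ almost surely. □

### S1.2 Proof of Theorem 2

The following lemma shows that a prior can dictate the derivatives of the predictive density at the observed points, independently of its values. The construction is in the spirit of Alberti (1991).

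**Lemma 2.** *Let $p\ne q$ in $\mathcal P$ agree outside a closed cube $Q$, and let $J:Q\to\mathbb R^N$ be continuous. There is a separated problem with true density $p$ in which the $S$-factor divided by $T$ converges almost surely to*
$$\int_Q\big\{s(y,q(y),J(y))-s(y,p(y),Dp(y))\big\}\,p(y)\,dy.\tag{s2}$$

Suppose that no separated problem produces a negative limit. Then (s2) is always nonnegative.

*Step 1: the derivatives play no role.* Letting $q\to p$ uniformly in (s2) gives
$$\int_Q\{s(y,p,J)-s(y,p,Dp)\}\,p\,dy\ge0$$
for every cube $Q$ and every continuous $J$. Fix $y_0\in\mathbb R^d$ and $v\in\mathbb R^N$. By bounded approximation, we may take $J=v$ on a small ball around $y_0$ and $J=Dp$ elsewhere. Shrinking the ball yields
$$s(y_0,p(y_0),v)\ge s(y_0,p(y_0),Dp(y_0)).$$
As $p$ ranges over $\mathcal P$, the pair $(p(y_0),Dp(y_0))$ takes every value in $(0,\infty)\times\mathbb R^N$. Hence $s$ does not depend on its last argument. We write it $s(y,u)$, and (s2) becomes
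$$\int\{s(y,q(y))-s(y,p(y))\}\,p(y)\,dy\ge0\qquad\text{for all }p,q\in\mathcal P.\tag{s3}$$

*Step 2: rules of order zero.* For $v\neq u$, let
$$G(y,u,v)=u\,\frac{s(y,v)-s(y,u)}{v-u}.$$
Take $y_1\ne y_2$ and positive numbers $v_1>u_1$ and $v_2<u_2$. Choose $p\in\mathcal P$ equal to $u_i$ near $y_i$. Let $B_i$ be the ball centered at $y_i$ with volume $\varepsilon/|v_i-u_i|$.

For small $\varepsilon$, the function $q=p+\sum_i(v_i-u_i)1_{B_i}$ is a probability density whose perturbation of $p$ can be mollified. So (s3) holds for this $q$ by bounded convergence. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $G(y_1,u_1,v_1)\ge G(y_2,u_2,v_2)$. By continuity, this also holds for $y_1=y_2$.

Some real number $-\alpha$ therefore separates the values of $G$ with $v>u$ from those with $v<u$. In both cases, $u\{s(y,v)-s(y,u)\}\ge-\alpha(v-u)$. Exchanging $u$ and $v$, we get
$$-\alpha\,\frac{v-u}u\ \le\ s(y,v)-s(y,u)\ \le\ -\alpha\,\frac{v-u}v .$$
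This forces $\alpha\ge0$ and $\partial s/\partial u=-\alpha/u$. Thus $s(y,u)=-\alpha\log u+b(y)$. □

### S1.3 Proof of Theorem 3

**Lemma 3.** *Let $p$ be a positive probability density, let $q$ be admissible, and let $Y\sim p$. Put $\Gamma=\mathcal R(Y,q)-\mathcal R(Y,p)$ and $\ell=\log\{p(Y)/q(Y)\}$. Then:*

*(a) $\mathbb E\,e^{-\Gamma}\le1$;*

*(b) $\mathbb E\,e^{\Gamma-\ell}\le1$ if $q$ is a probability density;*

*(c) $\mathbb E\,e^{-\Gamma/2}\le1-\rho(p,q)/\{56\,m(p)^2\}$;*

*(d) $\mathbb E\,e^{\{c(m)\ell-\Gamma\}/2}\le1$ if $m(p,q)\le m<\infty$.*

The quantities $m(p_t,q_t)$, $m(p_t)$ and $\rho(p_t,q_t)$ are measurable functions of $Y_{1:t-1}$, since the infima can be taken over rational points. Apply Lemma 3 conditionally on $Y_{1:t-1}$. Under the respective hypotheses, it shows that the exponentials of
$$-\mathrm{RF}_T,\qquad \mathrm{RF}_T-\mathrm{LBF}_T,\qquad \sum_{t\le T}\frac{\rho(p_t,q_t)}{56\,m(p_t)^2}-\frac{\mathrm{RF}_T}2,\qquad \frac{c(m)\mathrm{LBF}_T-\mathrm{RF}_T}2$$
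are nonnegative supermartingales starting at 1. Such a process converges almost surely, and its supremum is at least $1/\delta$ with probability at most $\delta$ (Ville, 1939). This proves (a), (4) and (5).

For the last statement of (b), multiply the $t$-th increments of both factors by the indicator of $\{m(p_t,q_t)\le m\}$. The second and fourth processes then yield supermartingales without any hypothesis, so they are almost surely bounded above. On the event $\{\limsup_t m(p_t,q_t)<m\}$, only finitely many increments have been changed. □

### S1.4 Proof of Corollary 1

An event of full probability under the marginal law $\mathbb P$ of $M_1$ has full $\mathbb P_\theta$-probability for prior-almost every $\theta$. We may therefore work under $\mathbb P$. Part (a) follows from Theorem 3(b), applied with each integer $m\geq 2$.

For (b), write $\rho_t=\rho(p_t,q_t)$. Choose $b_t$, depending only on $Y_{1:t-1}$, such that $X_t=\log\{q_t(Y_t)/p_t(Y_t)\}-b_t$ satisfies
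$$\mathbb E[\min(1,X_t^2)\mid Y_{1:t-1}]\le\rho_t+2^{-t}.$$
Let $e_t=\mathbb E[X_t1_{|X_t|\le1}\mid Y_{1:t-1}]$.

If $\mathrm{RF}_T$ does not tend to $+\infty$, it is bounded, by Theorem 3(a). Then (5) and the hypothesis give $\sum_t\rho_t<\infty$. On this event, the conditional Borel–Cantelli lemma shows that $|X_t|\le1$ eventually. The martingale $\sum_t(X_t1_{|X_t|\le1}-e_t)$ has finite predictable variation there, so it converges. We can thus take $c_t=\exp(-b_t-e_t)$.

For an i.i.d. model, $m(p_t)\le\mathbb E[\mathbb E_\Theta w(Y)\mid Y_{1:t-1}]$. Under the stated moment condition, the right-hand side is a nonnegative martingale, hence almost surely bounded.

For (c), let $\mathrm{RF}_T^j$ be the R-factor of $M_1$ against $M_j$. The probability given to $M_1$ equals $v_1/\sum_jv_j\exp(-\mathrm{RF}_T^j)$. The tail $\sum_{j>n}v_j\exp(-\mathrm{RF}_T^j)$ is a nonnegative supermartingale starting at $\sum_{j>n}v_j$. By Ville's inequality and monotonicity in $n$, its supremum over $T$ tends to 0 almost surely as $n\to\infty$. Each term with $2\le j\le n$ tends to 0 by hypothesis. □

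## S2 Proofs of intermediary results

### S2.1 Proof of Lemma 1

Let $g$ be the probability density proportional to $(1+a\cos y)^{1/b}$, and let $G_\omega=\prod_{s\le t}g(\omega Y_s)$. The $G_\omega$ are identically distributed with mean 1, and
$$e^{-tF(b)}\omega^{-b}L_t(\omega)=(G_\omega/\omega)^b.$$
For every $A>0$,
$$\sum_{\omega\ge1}\mathbb P(AG_\omega\ge\omega)=\mathbb E\lfloor AG_1\rfloor\in[A-1,A].\tag{s4}$$
It follows that
$$\mathbb E\sum_\omega\min\{(G_\omega/\omega)^b,u\}\le\int_0^uv^{-1/b}dv=Cu^{1-1/b}.$$
If the untruncated sum exceeds $u$, then the truncated sum is at least $u$. Markov's inequality gives the first bound.

For the second bound, let $A=u^{1/b}$ and $X=\#\{\omega:AG_\omega\ge\omega\}$. We bound $\mathbb P(X=0)$ by the second moment method. Write each pair $\omega>\omega'$ as $(nj,ni)$, with $j>i$ coprime. Then $(G_\omega,G_{\omega'})$ has the law of $(G_j,G_i)$.

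Let $h=\sqrt g$, which has unit norm in $L^2(\mu)$. Its Fourier coefficient $\hat h(1)$ is positive, because $h$ is a strictly increasing function of $\cos y$. Since $j\ge2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,h(jY_1)h(iY_1)=\sum_{l\in\mathbb Z}\hat h(li)\hat h(-lj)\le\{1-\hat h(1)^2\}^{1/2}=:r<1 .$$
We split the pairs according to whether $j$ exceeds $B=r^{-t/2}$.

*Pairs with $j\le B$.* For each such $(j,i)$,
$$\sum_{n\ge1}\mathbb P(AG_j\ge nj,\ AG_i\ge ni)\le A\,\mathbb E\min(G_j,G_i)\le A\,\mathbb E\sqrt{G_jG_i}\le Ar^t .$$
Counting both orders, these pairs contribute at most $B^2Ar^t=A$ to $\mathbb EX^2$.

*Pairs with $j>B$.* Given $jY_s$ modulo $2\pi$, the angle $iY_s$ is uniform on a coset of the subgroup generated by $2\pi/j$. Let $V_s=iY_s+U_s$, where the $U_s$ are independent and uniform on $[0,2\pi/j]$. Then $V_s$ is uniform on the circle and independent of $jY_s$.

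Thus $G'=\prod_{s\le t}g(V_s)$ is an independent copy of $G_j$. Moreover $G_i\le e^\eta G'$, where $\eta=2\pi\|(\log g)'\|_\infty\,t/B$. Consequently,
$$\mathbb P(AG_\omega\ge\omega,\ AG_{\omega'}\ge\omega')\le\mathbb P(Ae^\eta G_1\ge\omega)\,\mathbb P(Ae^\eta G_1\ge\omega').$$
By (s4), these pairs contribute at most $A^2e^{2\eta}$, counting both orders.

Adding the diagonal, we get $\mathbb EX^2\le2A+A^2e^{2\eta}$, while $\mathbb EX\ge A-1$. Hence
$$\mathbb P(X=0)\le1-\frac{(A-1)^2}{2A+A^2e^{2\eta}}\le\frac4A+2\eta .$$
Since $\eta=Ctr^{t/2}$, the second bound follows. □

### S2.2 Proof of Lemma 2

*Construction.* Divide $Q$ into $j^{2d}$ congruent cubes. For the cell with center $x$, let $P_x$ be the polynomial of degree at most $n$ with $P_x(x)=q(x)$ and $DP_x(x)=J(x)$.

Let $\chi_x$ be a smooth function with values in $[0,1]$, supported in the interior of the cell. Choose it equal to 1 on the concentric open cube of relative side $1-j^{-5}$, with derivatives of order $r$ bounded by $C_rj^{7r}$. Let $B_j$ be the part of $Q$ outside these inner cubes. Its volume is $O(j^{-5})$.

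Fix a smooth probability density $\psi$ supported in $Q$, and define
$$e_j=\sum_x\chi_x(P_x-q),\qquad f_j=q+\frac{q-p}j+e_j-\psi\int e_j .$$
Then $\|e_j\|_\infty=O(j^{-2})$ and $\|f_j\|_{C^r}\le C_rj^{7r}$. By the uniform continuity of $J$,
$$\sup_{y\in Q\setminus B_j}\big\|(f_j(y),Df_j(y))-(q(y),J(y))\big\|\to0\qquad\text{as }j\to\infty.\tag{s5}$$

Take $\pi_j\propto e^{-j}$ for $j\ge j_0$. For large $j_0$, each $f_j$ belongs to $\mathcal P$, and these choices define a separated problem with $A=\{q>p\}$.

*The posterior moves to large $j$.* Uniformly in $y$, we have
$$\log(f_j/q)=(1-p/q)/j+O(j^{-2}).$$
The mean of $1-p/q$ under $p$ is $-\zeta$, where $\zeta=\int(p-q)^2/q>0$. Increase $j_0$ if necessary. By the strong law of large numbers, almost surely, for all large $t$ and all $j\ge j_0$,
$$-\frac{2\zeta t}j\le\sum_{i\le t}\log\frac{f_j(Y_i)}{q(Y_i)}\le-\frac{\zeta t}{2j}.$$
Let $W_t$ be the posterior given $Y_{1:t}$. Bounding its normalizing constant below by the term $j=\lceil\sqrt t\rceil$, we obtain
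$$\sum_{j\le t^{1/3}}W_t(j)\,(1+\|f_j\|_{C^n})\le C\exp\big\{(1+2\zeta)\sqrt t-\zeta t^{2/3}/2\big\}\to0.\tag{s6}$$

*The observations avoid the exceptional sets.* The probability that $Y_{t+1}$ belongs to $\bigcup_{j>t^{1/3}}B_j$ is $O(t^{-4/3})$. Almost surely, this happens only finitely often.

The predictive $q_{t+1}=\sum_jW_t(j)f_j$ can be differentiated term by term, because $W_t(j)/\pi_j$ is bounded in $j$. By (s5) and (s6), along the times at which $Y_t\in Q$,
$$(q_t(Y_t),Dq_t(Y_t))-(q(Y_t),J(Y_t))\to0\qquad\text{almost surely.}$$
When $Y_t\notin Q$, the score difference is zero. The function $s$ is uniformly continuous on compact sets, so the strong law of large numbers gives (s2). □

### S2.3 Proof of Lemma 3

Let $Z=Y+\xi$, where $\xi\sim k$ is independent of $Y$. Put
$$r=\frac{q(Y)}{p(Y)},\qquad R=\frac{Kq(Z)}{Kp(Z)}.$$
Then $\mathbb E[r\mid Z]=R$, $\ell=-\log r$, and $\Gamma=\mathbb E[\log(R/r)\mid Y]$. By the conditional Jensen inequality, it suffices to prove each bound with $\log(R/r)$ in place of $\Gamma$.

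Parts (a) and (b) then reduce to the identities $\mathbb E[r/R]=1$ and $\mathbb ER=1$.

*A minorization that is uniform in $z$.* In (c), take $m=m(p)$, which we may assume finite, since otherwise (c) follows from (a). In (d), take the given $m$. After a translation, $\int wp\,d\mu\le m$, and in (d) also $\int wq\,d\mu\le m$. By (1) and Jensen's inequality,
$$k(z)/m\le Kp(z)\le m\,k(z).\tag{s7}$$
Using (1) again, the law of $Y$ given $Z=z$ dominates the fixed measure
$$\lambda(dy)=\frac{p(y)}{m\,w(y)}\,\mu(dy),\qquad\text{which has mass }\gamma\ge m^{-2}.\tag{s8}$$
This is where the heavy tails of the noise are used.

*Proof of (c).* Let $\psi(x)=\min(1,x^2)$. We have $(e^{x/2}-1)^2\ge(1-e^{-1/2})^2\psi(x)\ge\psi(x)/7$. Since $\mathbb E[r/R]=1$,
$$2\big(1-\mathbb E\sqrt{r/R}\big)=\mathbb E\big(\sqrt{r/R}-1\big)^2\ge\tfrac17\,\mathbb E\,\psi(\log r-\log R).$$
Let $Y'$ be a copy of $Y$ that is conditionally independent of $Y$ given $Z$, and let $r'=q(Y')/p(Y')$. Since $\psi(x-x')\le2\psi(x)+2\psi(x')$,
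$$4\,\mathbb E\,\psi(\log r-\log R)\ \ge\ \mathbb E\,\psi(\log r-\log r')\ \ge\ \int\mathbb E\,\psi\Big(\log r-\log\frac{q(y')}{p(y')}\Big)\lambda(dy')\ \ge\ \gamma\,\rho(p,q).$$
The middle inequality uses (s8). Combining the two displays proves (c).

*Proof of (d).* The bounds (s7) now also hold for $Kq$, so $m^{-2}\le R\le m^2$. Let $\varphi=\sqrt r$ and $h^2=\mathbb E(\varphi-1)^2$. We regard $r$ and $\varphi$ as functions of $y$ when convenient.

Write the law of $Y$ given $Z=z$ as $\lambda+Q_z$. Here $Q_z$ is a nonnegative measure of mass $1-\gamma$, and $\mathbb E\,Q_Z(f)\le\mathbb Ef(Y)$ for every $f\ge0$. Since $\lambda$ does not depend on $z$,
$$\mathrm{Var}\big(\mathbb E[f(Y)\mid Z]\big)\le\mathbb E\big[Q_Z(f)^2\big]\qquad\text{for integrable }f.\tag{s9}$$

First apply (s9) to $f=\varphi-\mathbb E\varphi$. By the Cauchy–Schwarz inequality, its right-hand side is at most $(1-\gamma)\mathrm{Var}\,\varphi$. Also $\mathrm{Var}\,\varphi=1-(\mathbb E\varphi)^2\ge1-\mathbb E\varphi=h^2/2$. Therefore
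$$\mathbb E\,\mathrm{Var}(\varphi\mid Z)\ge\gamma\,\mathrm{Var}\,\varphi\ge h^2/(2m^2).$$
Now use $x\le(1+x^2)/2$ with $x=\mathbb E[\varphi\mid Z]/\sqrt R$, and recall that $R=\mathbb E[\varphi^2\mid Z]$. This gives
$$\mathbb E\sqrt{r/R}\ \le\ 1-\mathbb E\,\frac{\mathrm{Var}(\varphi\mid Z)}{2R}\ \le\ 1-\frac{h^2}{4m^4}.\tag{s10}$$

Next apply (s9) to $f=r-1=(\varphi-1)(\varphi+1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E(R-1)^2\le\mathbb E\big[Q_Z\big((\varphi-1)^2\big)\,Q_Z\big((\varphi+1)^2\big)\big].$$
We have $\lambda(r)=\int q/(mw)\,d\mu\ge m^{-2}$, so $Q_Z(r)=R-\lambda(r)\le m^2-m^{-2}$. The same bound holds for $Q_Z(1)=1-\gamma$. Since $(\varphi+1)^2\le2r+2$, it follows that
$$\mathbb E(R-1)^2\le4(m^2-m^{-2})h^2.$$
For $x>0$,
$$\frac1x-1+\frac{x^2-1}2=\frac{(x-1)^2(x+2)}{2x}\le\frac{(x^2-1)^2}x .$$
Taking $x=\sqrt R\ge1/m$ and using $\mathbb ER=1$, we get
$$\mathbb E\,R^{-1/2}\le1+4m(m^2-m^{-2})h^2.\tag{s11}$$

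Finally, with $c=c(m)$, we have
$$\exp\big[\{c\ell-\log(R/r)\}/2\big]=(r/R)^{(1-c)/2}R^{-c/2}.$$
By Hölder's inequality, (s10) and (s11), the expectation of this variable is at most
$$\big(\mathbb E\sqrt{r/R}\big)^{1-c}\big(\mathbb ER^{-1/2}\big)^c\le\exp\Big[h^2\Big\{\frac{4c(m^4-1)}m-\frac{1-c}{4m^4}\Big\}\Big]=1 .$$
The last equality is the definition of $c(m)$. □

### S2.4 Proof of Proposition 1

(a) Homogeneity is clear from (3). In the notation of Section S2.3, $\mathbb E\Gamma=\mathbb E\log(R/r)\ge-\log\mathbb E[r/R]=0$. Equality forces $r=R$ almost surely. Since $(Y,Z)$ has a positive joint density, $q/p$ is then constant almost everywhere.

(b) By homogeneity, we may take $c_n=1$. Dominated convergence gives $Kq_n\to Kq$ pointwise. By (2), $|\log Kq_n(z)|\le C+\log w(z)$, so dominated convergence applies again in (3).

(c) Write the noise as $\sigma\xi$, where $\xi$ is symmetric with covariance matrix $I/(\nu-2)$. Let $v=\sigma^2/\{2(\nu-2)\}$. Taylor's formula gives $Kq=q+v\Delta q+o(\sigma^2)$, uniformly on the unit ball around $y$. On that ball, therefore,
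$$\log Kq=\log q+v\,\Delta q/q+o(\sigma^2).$$
By (2), the event $\{\sigma\|\xi\|>1\}$ contributes $O(\sigma^\nu\log(1/\sigma))=o(\sigma^2)$ to $\mathbb E[\log Kq(y+\sigma\xi)-\log q(y)]$. A second Taylor expansion on the complementary event gives
$$\mathcal R(y,q)=v\Big(\Delta\log q+\frac{\Delta q}q\Big)(y)+o(\sigma^2)=v\,\mathcal H(y,q)+o(\sigma^2).\qquad\square$$

### S2.5 Proof of Proposition 2

Let $p$ be the standard Normal density. Choose points $x_t$ with $\|x_t\|=t^{1/\alpha}$, and set
$$q_t=\frac{t\,p+p(\cdot-x_t)}{t+1}.$$
The moments of order $\alpha$ are bounded. Almost surely $\|Y_t\|=O(\sqrt{\log t})$, so the ratios $p(Y_t-x_t)/p(Y_t)$ are summable. Hence $\mathrm{LBF}_T=\sum_{t\le T}\log(1+1/t)+O(1)=\log T+O(1)$.

By homogeneity, the $t$-th increment of the R-factor is at most
$$U_t=\int k(z-Y_t)\log\Big(1+\frac{Kp(z-x_t)}{t\,Kp(z)}\Big)dz\ \ge0 .$$
Choose $b\in[1/2,1)$ with $b(d+\nu)>d$, so that $k^b$ is integrable. Using $\log(1+x)\le x^b/b$ and (s7), we get
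$$\mathbb EU_t\le Ct^{-b}\int k(z-x_t)^bk(z)^{1-b}dz .$$
The smaller of $k(z-x_t)$ and $k(z)$ is at most $k(x_t/2)$. Since $b\ge1/2$, the integrand is at most $\{k(z-x_t)^b+k(z)^b\}\,k(x_t/2)^{1-b}$. Thus
$$\mathbb EU_t\le C\,t^{-b-(1-b)(d+\nu)/\alpha},$$
which is summable because $\alpha<d+\nu$. So $\mathrm{RF}_T$ is almost surely bounded above, and Theorem 3(a) shows that it converges to a finite limit. □
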